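# On extending a family of independent random strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimand showed that two independent random strings can be effectively extended to polynomially many pairwise independent random strings (in the sense of Kolmogorov complexity). We show that no algorithm can add even one nontrivial string to every pairwise independent *triple*. For every computable function there is a triple of random strings, pairwise independent up to an additive constant, one member of which contains half of the information in the output, up to a logarithmic term. The fraction $1/2$ is optimal.

More generally, fix $1\le r<t\le\ell$. From $\ell$ random strings that are $t$-wise independent, one can compute a string of linear length that is random given any $r$ of them, up to logarithmic terms, if and only if $t=\ell$ or $t>2r$. In the other cases we bound the best conditional randomness rate within a factor of two. We find it exactly when $\ell\le 2r+1$, when $t-r$ divides $r+1$, and when $\ell$ is large in terms of $t$.

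## 1 Introduction

An algorithm cannot create information, but it can rearrange information so that the result looks new to each of its inputs. If $x_1$ and $x_2$ are random and independent, then $x_1\oplus x_2$ is independent of $x_1$ and of $x_2$. Zimand [13] asked how much "new" randomness of this kind can be generated. He proved that two independent strings can be extended to a pairwise independent family of polynomial size. The extension takes polynomial time if the inputs are random, and it remains computable if they are only partially random. The optimal length for one new string was obtained in [14]. A new string can also be computed from three *mutually* independent strings of linear complexity [2].

The procedure of [13] turns a pairwise independent family of size two into a larger one, so one would like to apply it to larger families as well.

*Question A.* Given three or more pairwise independent random strings, can we compute a string that is independent of each of them?

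*Question B.* Given $\ell$ random strings, any $t$ of which are independent, how random can a computed string be, conditioned on any $r$ of the inputs?

A suitable string always exists, since we can pick one at random. It is also easy to compute a string that is random and independent of the first two inputs. The only difficulty is to compute one that is new to all the inputs at once.

The known negative results do not address this difficulty. A pairwise $\alpha$-dependent family of $n$-bit strings has at most $\mathrm{poly}(n)2^\alpha$ members [15], which is no obstacle to a family of four. A dependency $\alpha$ between two inputs cannot be effectively reduced below $\alpha-O(\log n)$ [14], which says nothing about independent inputs. Nevertheless, the answer to Question A is negative.

*Theorem 1 (informal).* For every $\ell\ge3$, every computable $f$ and every length, there are $\ell$ strings that are random and pairwise independent up to an additive constant, such that $z=f(x_1,\dots,x_\ell)$ satisfies
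$$K(z\mid x_i)\le K(z)/2+O(\log K(z))\quad\text{for some } i.$$

Thus the first two theorems of [13] cannot be improved from two inputs to three pairwise independent inputs. This holds even if we ask for a single output, of any length, and allow unlimited time. The concatenation $z=x_1x_2$ already achieves the fraction $1/2$.

For Question B, fix constants $1\le r<t\le \ell$ and put
$$d=t-r,\qquad k=\Big\lceil\frac{r+1}{d}\Big\rceil,\qquad \ell_0=r\left(\binom tr+1\right).$$
Define two rates:
$$
\rho_-=\max\Big\{\frac d{\ell-r},\frac1k\Big\},\qquad
\rho_+=\begin{cases}
d/(\ell-r)&\text{if }\ell\le 2r+1,\\
\min\{1,\ d/(r+1)\}&\text{if }2r+1<\ell\le\ell_0,\\
1/k&\text{if }\ell>\ell_0.
\end{cases}
$$

*Theorem 2 (informal).* For every computable function there are $\ell$ random, $t$-wise independent inputs such that, given some $r$ of them, the output $z$ has complexity at most $\rho_+K(z)+O(\log K(z))$.

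*Theorem 3 (informal).* From $\ell$ random, $t$-wise independent $n$-bit strings one can compute in polynomial time a string $z$ of length $\Theta(n)$ whose complexity given any $r$ inputs is at least $\rho_-|z|-O(\log n)$. If the inputs have complexity at least $s(n)$ and $t$-wise dependency at most $\alpha(n)$, for computable $s$ and $\alpha$, then a computable function achieves the same rate with length $\Theta(s(n))$ and error $O(\alpha(n)+\log n)$.

The two rates agree in the following cases.

| Parameters | Optimal rate |
|---|---|
| $t=\ell$ or $t>2r$ | $1$ |
| $r=t-1$ (extending a $t$-wise independent family) | $1/\min\{t,\ \ell-t+1\}$ |
| $\ell\le 2r+1$ | $(t-r)/(\ell-r)$ |
| $\ell>2r+1$ and $t-r$ divides $r+1$ | $(t-r)/(r+1)$ |
| $\ell>\ell_0$ | $1/\lceil (r+1)/(t-r)\rceil$ |

Outside the first row, $\rho_+<1$. For large $\ell$, the rate drops from $1$ at $t=2r+1$ to $1/2$ at $t=2r$. For parameters not covered by the table we have $\rho_-<\rho_+<2\rho_-$, and we do not determine the exact rate.

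The closest results we know concern probability distributions in which some blocks are good and the others are chosen by an adversary. Kopparty and Vishvajeet [9] study extraction from such sources. Chattopadhyay, Gurumukhani and Ringach [3] prove limits on condensing them, including a rate $1/\lfloor \ell/g\rfloor$ for $g$ good blocks and an online adversary, which resembles our last row. Their adversary is free to make two blocks completely dependent. Ours must keep *every* $t$ inputs random and independent. Ordinary extraction is then trivial, and the whole loss comes from the conditioning.

Here is the idea of the lower bound. Run the function on a uniformly random tuple $X$, obtaining $Z$, and fix a set $R$ of $r$ coordinates. For each value of $X_R$, keep a short random list of outputs and discard the tuples whose output is not listed. (Epstein [5] also uses random lists to lower conditional complexity, for a different problem.) The remaining tuples must still have large projections on all sets of $t$ coordinates. Roughly, this holds if the logarithm of the list size is at least $\varphi(T)-\varphi(R)$ for all $t$-sets $T\supseteq R$, where $\varphi(S)$ is the information that $X_S$ has about $Z$. The function $\varphi$ is supermodular. Choosing $R$ therefore becomes an extremal problem about supermodular functions, and this is the source of $\rho_+$.

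Sections 1.1 and 1.2 fix the notation. Sections 1.3 and 1.4 develop the two combinatorial tools. Section 2 contains the proofs of Theorems 1 and 2, and Section 3 contains the proof of Theorem 3.

### 1.1 Preliminaries

We write $[\ell]=\{1,\dots,\ell\}$ and $N=2^n$, and we identify $[N]$ with $\{0,1\}^n$. An *$r$-set* is a subset of $[\ell]$ with $r$ elements. For $x=(x_1,\dots,x_\ell)\in[N]^\ell$ and $S\subseteq[\ell]$, the string $x_S$ is the concatenation of the $x_i$, $i\in S$, in increasing order of $i$. Logarithms are binary.

$K(u\mid v)$ is plain conditional Kolmogorov complexity, and $K(u)$ is the case where $v$ is empty. Fewer than $2^j$ strings $u$ have $K(u\mid v)<j$. For strings of length $O(n)$ we use the chain rule [16]:
$$K(u,v\mid w)=K(u\mid w)+K(v\mid u,w)\pm O(\log n).$$

Constants in $O(\cdot)$ may depend on $\ell$, on the universal machine, and on the computable functions under discussion. We abbreviate $\rho=\rho_+$. The definitions give
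$$(k-1)d\le r<kd\le t\qquad\text{and}\qquad d/t\le\rho\le1. \tag{1}$$

### 1.2 Strings that are $t$-wise independent

**Definition 1.** Let $x\in[N]^\ell$.

(a) $x$ is *$t$-wise at most $\alpha$-dependent* if $K(x_i)-K(x_i\mid x_S)\le\alpha$ whenever $|S|<t$ and $i\notin S$.

(b) $x$ is *$t$-wise $\alpha$-random* if $K(x_i\mid x_S)\ge n-\alpha$ whenever $|S|<t$ and $i\notin S$.

For $t=2$, part (a) is the notion used in [13]. A $t$-wise $\alpha$-random tuple is $t$-wise at most $(\alpha+O(1))$-dependent, and its members have complexity at least $n-\alpha$.

### 1.3 Supermodular functions

We begin with a property of set systems. The double counting in its proof is the one used in standard proofs of the de Bruijn–Erdős theorem.

**Lemma 1.** Let $g\ge1$ be an integer, and let $(E_y)_{y\in B}$ be a finite family of subsets of a finite set $J$, with $|B|\ge|J|+g$. Then some nonempty $Y\subseteq B$ satisfies
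$$|Y|=\Big|\bigcap_{y\in Y}E_y\Big|+g.$$

*Proof.* We use induction on $|B|$.

Suppose $g\ge2$, and pick any $y\in B$. Apply the induction hypothesis, with parameter $g-1$ and ground set $E_y$, to the sets $E_{y'}\cap E_y$ for $y'\ne y$. If it gives $Y'$, take $Y=Y'\cup\{y\}$.

Suppose $g=1$. If some $E_y$ is empty, take $Y=\{y\}$; this includes the case $|B|=1$. Otherwise, let $\deg(v)$ be the number of $y$ with $v\in E_y$. Summing over the pairs $(y,v)$ with $v\in E_y$, we get
$$\sum\frac1{|E_y|}=|B|>|J|\ge\sum\frac1{\deg(v)}.$$
So one of these pairs has $\deg(v)>|E_y|$. Put $J'=E_y\setminus\{v\}$ and $B'=\{y'\ne y: v\in E_{y'}\}$. Then $|B'|\ge|J'|+1$, and the induction hypothesis applies to the sets $E_{y'}\cap J'$, $y'\in B'$. If it gives $Y'$, take $Y=Y'\cup\{y\}$. This adds the element $y$ to the index set and the element $v$ to the intersection, so the equality is preserved. ∎

A real function $\varphi$ on the subsets of $[\ell]$ is *supermodular* if $\varphi(A)+\varphi(B)\le\varphi(A\cup B)+\varphi(A\cap B)$ for all $A,B$. We also need the skew form of the Bollobás set-pair inequality.

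**Fact 1** ([7]; see also [1, Theorem 1.1]). Let $A_1,\dots,A_L$ have size at most $r$ and $D_1,\dots,D_L$ have size at most $d$. If $A_j\cap D_j=\emptyset$ for all $j$, and $A_i\cap D_j\ne\emptyset$ for all $i<j$, then $L\le\binom{r+d}{r}$.

**Lemma 2.** Let $\varphi$ be nondecreasing and supermodular, with $\varphi(\emptyset)=0$. Then there is an $r$-set $R$ such that every $t$-set $T\supseteq R$ satisfies
$$\varphi(T)-\varphi(R)\le\rho\,\varphi([\ell]).$$

*Proof.* We may assume $\varphi([\ell])>0$. The statement is obvious with the factor $1$ in place of $\rho$. We prove it with the factor $d/q$, where $q=\min\{\ell-r,\ r+1\}$, and then with the factor $1/k$ when $\ell>\ell_0$. These cover all cases in the definition of $\rho$.

*The factor $d/q$.* Let $\theta=\varphi([\ell])/q$. Call a set $A$ *closed* if
$$\varphi(S)-\varphi(A)\le\theta\,|S\setminus A|\quad\text{for all }S\supseteq A.$$
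(These are the self-sufficient sets, in the sense of Hrushovski [8], of the function $\theta|S|-\varphi(S)$.) It suffices to find a closed set with exactly $r$ elements.

The intersection of two closed sets $A$ and $A'$ is closed. Indeed, for $S\supseteq A\cap A'$, supermodularity gives
$$
\begin{aligned}
\varphi(S)-\varphi(S\cap A)&\le\varphi(S\cup A)-\varphi(A)\le\theta\,|S\setminus A|,\\
\varphi(S\cap A)-\varphi(A\cap A')&\le\varphi((S\cap A)\cup A')-\varphi(A')\le\theta\,|(S\cap A)\setminus A'|,
\end{aligned}
$$
and the right-hand sides add up to $\theta\,|S\setminus(A\cap A')|$.

Let $B$ be an inclusion-minimal set whose only closed superset is $[\ell]$, and let $J=[\ell]\setminus B$. We claim that $|J|<q$. Any maximizer of $\varphi(S)-\theta|S|$ over $S\supseteq B$ is closed, so $[\ell]$ is the unique maximizer. If $J\neq\emptyset$, it follows that
$$\theta|J|<\varphi([\ell])-\varphi(B)\le\theta q.$$
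This proves the claim. Consequently $|J|\le r$ and $|B|>r$.

By minimality, for each $y\in B$ there is a closed set $Q_y\ne[\ell]$ containing $B\setminus\{y\}$. This set cannot contain $y$. Apply Lemma 1 to the sets $E_y=Q_y\cap J$ with $g=|B|-r$. Its hypotheses hold because $|B|>r\ge|J|$. For the resulting $Y$, the closed set
$$\bigcap_{y\in Y}Q_y=(B\setminus Y)\cup\bigcap_{y\in Y}E_y$$
has $|B|-g=r$ elements.

*The factor $1/k$ for $\ell>\ell_0$.* For each $r$-set $R$, fix a $t$-set $T(R)\supseteq R$ that maximizes $\varphi$, and let $D(R)=T(R)\setminus R$.

**Claim.** For every $I$ with $|I|\le r$ there is a $d$-set $M(I)$ with the following property. If $|A|\le r$ and $A$ is disjoint from $I\cup M(I)$, then $T(R)\cap A=\emptyset$ for some $r$-set $R\supseteq I$.

Suppose the claim fails for $I$. Then for every $d$-set $D$ there is a set $A(D)$ of size at most $r$, disjoint from $I\cup D$, that meets $T(R)$ for all $r$-sets $R\supseteq I$. For $j=1,\dots,\binom tr+1$, choose an $r$-set $R^{(j)}\supseteq I$ that avoids $A_1,\dots,A_{j-1}$, and put $D_j=D(R^{(j)})$ and $A_j=A(D_j)$. The choice is possible because the earlier sets $A_i$ avoid $I$ and cover at most $r\binom tr\le\ell-r$ points.

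We have $A_j\cap D_j=\emptyset$. For $i<j$, the set $A_i$ meets $T(R^{(j)})$ but not $R^{(j)}$, so it meets $D_j$. This contradicts Fact 1 and proves the claim.

Put $I_0=\emptyset$ and $I_j=I_{j-1}\cup M(I_{j-1})$ for $1\le j<k$. By (1), these sets have size at most $r$. We choose $r$-sets $R_j\supseteq I_{j-1}$ in the order $j=k,k-1,\dots,1$, starting with an arbitrary $R_k\supseteq I_{k-1}$. For $j<k$, the set
$$A=D(R_{j+1})\cup\dots\cup D(R_k)$$
has size at most $r$. It avoids $I_j$, because $R_{j+1},\dots,R_k$ all contain $I_j$. The claim therefore supplies $R_j\supseteq I_{j-1}$ with $T(R_j)\cap A=\emptyset$.

Let $S_0=\emptyset$ and $S_j=T(R_1)\cup\dots\cup T(R_j)$. By construction, $S_{j-1}\cap T(R_j)\subseteq R_j$. Hence
$$\varphi(S_j)-\varphi(S_{j-1})\ge\varphi(T(R_j))-\varphi(S_{j-1}\cap T(R_j))\ge\varphi(T(R_j))-\varphi(R_j).$$
The $k$ left-hand sides sum to at most $\varphi([\ell])$, so one of the sets $R_j$ is as required. ∎

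### 1.4 Weighted tables

We view a function $F$ on $[N]^\ell$ as an $\ell$-dimensional table. The next lemma puts weights on its entries so that the weight is spread out on any $t$ coordinates, while $r$ particular coordinates confine the value of $F$ to a short list. The weight of a set is the sum of the weights of its elements.

**Lemma 3.** There is an integer $C$, depending only on $\ell$, with the following property. Let $F:[N]^\ell\to\{0,1\}^*$, and let $W\subseteq[N]^\ell$ have density at least $3/4$. Then there are an $r$-set $R$, nonnegative rational weights $\mu(x)$ supported on $W$, and a function $h$ from the range of $F$ to the nonnegative integers, such that:

(i) $\mu([N]^\ell)\ge1/C$;

(ii) $\mu\{x:x_T=a\}\le CN^{-t}$ for every $t$-set $T$ and every $a$;

(iii) $\mu\{x:F(x)=z\}\le C2^{-h(z)}$ for every $z$ in the range of $F$;

(iv) for every $a$, the list $\Lambda(a)=\{F(x):\mu(x)>0,\ x_R=a\}$ satisfies
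$$\sum_{z\in\Lambda(a)}2^{-\lceil\rho h(z)\rceil}\le C.$$

*Proof.* Let $X$ be uniform on $[N]^\ell$ and let $Z=F(X)$. Write
$$p(z)=\mathrm{Prob}[Z=z],\qquad p(z\mid x_S)=\mathrm{Prob}[Z=z\mid X_S=x_S],\qquad p_S(x)=p(F(x)\mid x_S).$$
Note that $p_S(x)>0$. With $c=2\ell+3$, define
$$h(z)=\Big\lfloor\min\Big\{\log\frac1{p(z)},\ \frac{dn}{\rho}\Big\}\Big\rfloor,\qquad g(z)=\lceil\rho h(z)\rceil+c\ell^2+1.$$
Since $\rho\ge d/t$, we have
$$2^{h(z)}p(z)\le1\qquad\text{and}\qquad h(z)-g(z)\le(1-\rho)\frac{dn}\rho\le rn. \tag{2}$$

*Step 1: choosing $R$.* For all $A,B\subseteq[\ell]$,
$$\mathbb E\left[\frac{p_A(X)\,p_B(X)}{p_{A\cup B}(X)\,p_{A\cap B}(X)}\right]\le\mathbb E\left[\sum_z\frac{p(z\mid X_A)\,p(z\mid X_B)}{p(z\mid X_{A\cap B})}\right]=1,$$
where the sum is over the $z$ for which the denominator is nonzero. The inequality follows by conditioning on $X_{A\cup B}$. For the equality, fix $X_{A\cap B}$. Averaging over the independent variables $X_{A\setminus B}$ and $X_{B\setminus A}$ turns the numerator into $p(z\mid X_{A\cap B})^2$. Similarly, conditioning on $X_B$ gives $\mathbb E[p_A(X)/p_B(X)]\le1$ for $A\subseteq B$.

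Call $x$ *regular* if all these ratios are at most $2^c$ at $x$. There are at most $2\cdot4^\ell$ ratios, so by Markov's inequality at least $3/4$ of the tuples are regular.

For a regular $x$, put $z=F(x)$ and
$$\varphi(S)=\log\frac{p_S(x)}{p(z)}+c|S|^2.$$
Then $\varphi(\emptyset)=0$ and $\varphi$ is nondecreasing. It is also supermodular. For comparable sets this is trivial. For incomparable sets it follows from regularity and
$$|A\cup B|^2+|A\cap B|^2-|A|^2-|B|^2=2\,|A\setminus B|\,|B\setminus A|\ge2.$$
Since $\varphi([\ell])=\log(1/p(z))+c\ell^2$, Lemma 2 gives an $r$-set $R$ such that
$$\log\frac{p_T(x)}{p_R(x)}\le\rho\log\frac1{p(z)}+c\ell^2\quad\text{for all $t$-sets }T\supseteq R.$$
We also always have $p_T(x)\le N^dp_R(x)$. Together, the two bounds give
$$p_T(x)\le2^{g(z)}p_R(x)\quad\text{for all $t$-sets }T\supseteq R. \tag{3}$$

At least half of all tuples are regular and lie in $W$. We can therefore fix one $R$ for which the set $G$ of tuples in $W$ satisfying (3) has density at least $2^{-\ell-1}$.

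*Step 2: random lists.* A *cell* is a pair $(a,z)$, where $a$ is a value of $X_R$ and $p(z\mid a)>0$. The cell of a tuple $y$ is $(y_R,F(y))$. Select the cells independently, with probabilities
$$\pi(a,z)=\min\{1,\ 2^{g(z)}p(z\mid a)\}.$$
Let $w(y)=N^{-\ell}/\pi(y_R,F(y))$ if the cell of $y$ is selected, and $w(y)=0$ otherwise. Thus $\mathbb E\,w(y)=N^{-\ell}$.

Fix $x\in G$, and write $z=F(x)$ and $\pi=\pi(x_R,z)$. The *loads* of $x$ are the random variables
$$
\begin{aligned}
L_T&=N^t\,w\{y:y_T=x_T\}\qquad\text{(one for each $t$-set $T$)},\\
L'&=2^{h(z)}\,w\{y:F(y)=z\},\\
L''&=\sum_{z':\ (x_R,z')\text{ is selected}}2^{-g(z')}.
\end{aligned}
$$
Each load is a sum of independent nonnegative contributions, one from each cell. Each has expectation at most $1$, because
$$\mathbb E L_T=1,\qquad\mathbb E L'=2^{h(z)}p(z),\qquad\mathbb E L''\le\sum_{z'}p(z'\mid x_R)=1.$$

We check that the cell of $x$, when selected, contributes at most $1$ to each load.

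- For $L_T$, choose a $t$-set $T'$ with $R\subseteq T'\subseteq R\cup T$. The contribution is
$$\frac{N^t\,\mathrm{Prob}[X_{R\cup T}=x_{R\cup T},\ Z=z]}{\pi}\le\frac{p_{T'}(x)}{\pi}.$$
This is at most $1$, by (3) and because $p_{T'}(x)\le1$.
- For $L'$, the contribution is $2^{h(z)}N^{-r}p_R(x)/\pi$. If $\pi=1$, this is at most $2^{h(z)}p(z)$. Otherwise it equals $2^{h(z)-g(z)}N^{-r}$. Both quantities are at most $1$ by (2).
- For $L''$, the contribution is $2^{-g(z)}\le1$.

Hence, conditioned on the selection of the cell of $x$, each load has expectation at most $2$. There are $\binom\ell t+2\le2^\ell$ loads. By Markov's inequality, with conditional probability at least $1/2$ all of them are at most $2^{\ell+2}$.

Let $\mu(x)=w(x)$ if $x\in G$ and all loads of $x$ are at most $2^{\ell+2}$, and let $\mu(x)=0$ otherwise. Then
$$\mathbb E\,\mu([N]^\ell)\ge\frac{|G|}{2N^\ell}\ge2^{-\ell-2}.$$
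Fix a selection for which $\mu([N]^\ell)\ge 2^{-\ell-2}$, and put $C=2^{\ell+3+c\ell^2}$. Then (i) holds. If a set in (ii) or (iii) has positive weight, it contains a tuple $x$ with $\mu(x)>0$, and the load $L_T$ or $L'$ of that tuple gives the required bound. The load $L''$ gives (iv) in the same way. ∎

## 2 Limits on generating a new string

The precise form of Theorem 1 is the following.

**Theorem 1.** For every $\ell\ge3$ there is a constant $c_0$ such that, for every computable function $f$ and every $n$, there are $n$-bit strings $x_1,\dots,x_\ell$ satisfying:

(a) $K(x_i)\ge n-c_0$ and $K(x_i\mid x_j)\ge n-c_0$ for all $i\ne j$;

(b) for $z=f(x_1,\dots,x_\ell)$ and some $i$,
$$K(z\mid x_i)\le K(z)/2+2\log(K(z)+1)+O(1).$$

In particular, if this $z$ has dependency at most $\beta\ge 2$ with every input, then $K(z)\le2\beta+O(\log\beta)$.

For $t=2$, $r=1$ and $\ell\ge3$ we have $\rho_+=1/2$. So Theorem 1 is a special case of part (a) of the next theorem. Part (b) shows that any imperfection of the inputs causes a further loss.

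**Theorem 2.** For all $1\le r<t\le\ell$ there is a constant $c_0$ with the following property. Let $f$ be a partial computable function that halts on all $t$-wise $c_0$-random $\ell$-tuples.

(a) For every $n$ there are a $t$-wise $c_0$-random $x\in[N]^\ell$ and an $r$-set $R$ such that $z=f(x)$ satisfies
$$K(z\mid x_R)\le\rho_+K(z)+2\log(K(z)+1)+O(1).$$

(b) Suppose that the values of $f$ on $[N]^\ell$ have length $m$. For every integer $\alpha$ with $c_0\le\alpha\le n$, there are a $t$-wise $\alpha$-random $x\in[N]^\ell$ and an $r$-set $R$ such that $f(x)$ is defined and
$$K(f(x)\mid x_R)\le\max\{0,\ \rho_+m-\alpha\}+O(\log n).$$

*Proof.* Let $C$ be the constant of Lemma 3. Choose integers $c_0,c_1$ with $2^{c_0}\ge4\ell2^\ell C^2$ and $2^{c_1}\ge8C^2$.

For fixed $i\notin S$ and an integer $\alpha$, the condition $K(x_i\mid x_S)<n-\alpha$ holds for a fraction less than $2^{-\alpha}$ of the tuples. There are at most $\ell2^\ell$ pairs $(i,S)$. Hence at least $3/4$ of the tuples are $t$-wise $c_0$-random.

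Given $n$, run $f$ on all tuples in parallel until it has halted on a set $W$ of density at least $3/4$. Let $F$ equal $f$ on $W$ and the empty string elsewhere. Conditions (i)–(iv) of Lemma 3 are decidable, so a search finds $R$, $\mu$ and $h$ satisfying them. All these objects are computable from $n$, and hence from $x_R$, because $r\ge1$.

If $|S|<t$, the condition $K(x_i\mid x_S)<n-\alpha$ depends on at most $t$ coordinates. By (ii), the tuples satisfying it have weight at most $C2^{-\alpha}$. Therefore
$$\mu\{x: x\text{ is not $t$-wise $\alpha$-random}\}\le\ell2^\ell C2^{-\alpha}\le\frac{2^{c_0-\alpha}}{4C}. \tag{4}$$

Order each list $\Lambda(a)$ by increasing $h$, breaking ties lexicographically. By (iv),
$$\text{the rank of $z$ in $\Lambda(a)$ is at most }C2^{\lceil\rho h(z)\rceil}. \tag{5}$$

(a) Call $z$ *exceptional* if $h(z)>K(z)+2\log(K(z)+1)+c_1$. At most $2^j$ strings have complexity $j$. So, by (iii), the tuples with an exceptional output have weight at most
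$$C2^{-c_1}\sum_{j\ge0}\frac1{(j+1)^2}\le\frac1{4C}.$$
By (i) and (4), there is a $t$-wise $c_0$-random $x$ with $\mu(x)>0$ whose output $z=F(x)=f(x)$ is not exceptional. Given $x_R$, the string $z$ is determined by its rank in $\Lambda(x_R)$. Using (5) and $\rho\le1$, we obtain
$$K(z\mid x_R)\le\rho h(z)+O(1)\le\rho K(z)+2\log(K(z)+1)+O(1).$$

(b) By (iii), the tuples with $h(F(x))>m+c_1$ have weight at most $2^m\cdot C2^{-m-c_1}\le1/(4C)$. The other tuples in the support of $\mu$ have total weight at least $3/(4C)$. Divide them into classes according to the rank of $F(x)$ in $\Lambda(x_R)$, taken modulo $2^{\alpha-c_0}$.

The first class of maximum weight has weight at least $3\cdot2^{c_0-\alpha}/(4C)$. By (4), it contains a $t$-wise $\alpha$-random tuple $x$. The residue defining this class is computable from $n$ and $\alpha$. So, given $x_R$, the string $f(x)$ is determined by $\alpha$ and by the integer quotient of its rank by $2^{\alpha-c_0}$. By (5), the rank is $O(2^{\rho m})$. The quotient therefore takes $\max\{0,\rho m-\alpha\}+O(1)$ bits, and $\alpha$ takes $O(\log n)$ bits. ∎

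## 3 Generating a partially new string

We turn to Theorem 3. To handle inputs that are only partially random, we replace each input by an almost random string that is almost determined by it. We extract a short seed with the help of another input and then apply a seeded extractor. This composition is familiar for distributions (see Shaltiel [10]), and the passage from extractors to Kolmogorov complexity follows Fortnow et al. [6]. We use two known facts.

**Fact 2** (a weak form of the extractor of [14]; see also [15, Theorem 2]). There is a constant $c_*$ such that, for all computable integer functions $s,\alpha,\lambda$ of $n$, there is a computable function $E$ with the following property. Suppose that $\max\{\alpha,\lambda\}+c_*\log n\le s\le n$. If two $n$-bit strings $x,y$ have complexity at least $s$ and dependency at most $\alpha$, then $E(x,y)$ has length $\lambda$ and
$$K(E(x,y)\mid x)\ge\lambda-\alpha-c_*\log n-O(1).$$

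**Fact 3** (existence of seeded extractors; see [12, Theorem 6.14]). For integers $0\le\kappa\le n$ and $e\ge1$, there is a function $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^\lambda\to\{0,1\}^\kappa$, with $\lambda=2e+\log n+O(1)$, that has the following property. If $B\subseteq\{0,1\}^n$ has size at least $2^\kappa$ and $A\subseteq\{0,1\}^\kappa$, then $\mathrm{Ext}$ maps a fraction at most $|A|2^{-\kappa}+2^{-e}$ of $B\times\{0,1\}^\lambda$ into $A$.

Such a function can be found by exhaustive search.

**Lemma 4.** For all computable $s=s(n)\le n$ and $\alpha=\alpha(n)$ with nonnegative integer values, there is a computable function $P$ with $s$-bit outputs that has the following property. If two $n$-bit strings $x,y$ have complexity at least $s$ and dependency at most $\alpha$, then $u=P(x,y)$ satisfies
$$K(u)\ge s-O(\alpha+\log n)\qquad\text{and}\qquad K(u\mid x)=O(\alpha+\log n).$$

*Proof.* We may assume that $n$ is large. Fix an integer $c'>\max\{c_*,2\}$. Let $e=\alpha+c'\lceil\log n\rceil$ and $\kappa=s-c'\lceil\log n\rceil$, and let $\lambda$ be the seed length in Fact 3. If $\kappa<0$ or $\max\{\alpha,\lambda\}+c_*\log n>s$, then $s=O(\alpha+\log n)$ and we output $0^s$.

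Otherwise, let $\sigma=E(x,y)$, and let $u$ be $\mathrm{Ext}(x,\sigma)$ padded with zeros to length $s$. Clearly $K(u\mid x)\le\lambda+O(1)$.

Let $A=\{v\in\{0,1\}^\kappa:K(v)<\kappa-e\}$, so that $|A|2^{-\kappa}<2^{-e}$. Call $x'\in\{0,1\}^n$ *heavy* if $\mathrm{Ext}(x',\sigma')\in A$ for more than $2^{\lambda-e+1}$ seeds $\sigma'$. By Fact 3, fewer than $2^\kappa$ strings are heavy. They can be enumerated from $n$, so each has complexity at most $\kappa+2\log n+O(1)<s$. Thus $x$ is not heavy.

Suppose that $\mathrm{Ext}(x,\sigma)\in A$. Then $\sigma$ belongs to a set of at most $2^{\lambda-e+1}$ seeds that can be enumerated from $x$. This gives $K(\sigma\mid x)\le\lambda-e+O(1)$, contrary to Fact 2. Hence $K(\mathrm{Ext}(x,\sigma))\ge\kappa-e$, and the bound on $K(u)$ follows. ∎

**Theorem 3.** Let $1\le r<t\le\ell$.

(a) There are polynomial-time computable functions that, given $x\in[N]^\ell$ and $b\le n$, output strings $z$ and $z'$ of lengths $kb$ and $(\ell-r)b$ with the following property. If $x$ is $t$-wise $\alpha$-random, then for every $r$-set $R$,
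$$K(z\mid x_R)\ge b-\alpha-O(\log n),\qquad K(z'\mid x_R)\ge d(b-\alpha)-O(\log n).$$

(b) For $s$ and $\alpha$ as in Lemma 4, there are computable functions that, given $x\in[N]^\ell$, output strings $z$ and $z'$ of lengths $ks$ and $(\ell-r)s$ with the following property. If $x$ is $t$-wise at most $\alpha$-dependent and $K(x_i)\ge s$ for all $i$, then for every $r$-set $R$,
$$K(z\mid x_R)\ge s-O(\alpha+\log n),\qquad K(z'\mid x_R)\ge ds-O(\alpha+\log n).$$

The two outputs have rates $1/k$ and $d/(\ell-r)$, and the better of these is $\rho_-$.

*Proof.* We first compute $b$-bit strings $u_1,\dots,u_\ell$ that satisfy, for suitable $\beta$ and $\gamma$,
$$K(u_i\mid x_i)\le\gamma\qquad\text{and}\qquad K(u_i\mid x_S)\ge b-\beta\quad\text{whenever }|S|<t,\ i\notin S. \tag{6}$$

In case (a), let $u_i$ be the $b$-bit prefix of $x_i$. Then (6) holds with $\gamma=O(\log n)$ and $\beta=\alpha+O(\log n)$.

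In case (b), let $b=s$ and $u_i=P(x_i,x_{i+1})$, where $x_{\ell+1}=x_1$. By the chain rule,
$$
\begin{aligned}
K(x_i)-\alpha\le K(x_i\mid x_S)&\le K(u_i\mid x_S)+K(x_i\mid u_i)+O(\log n)\\
&\le K(u_i\mid x_S)+K(x_i)+K(u_i\mid x_i)-K(u_i)+O(\log n).
\end{aligned}
$$
Lemma 4 now gives (6) with $\beta,\gamma=O(\alpha+\log n)$.

*The string $z$.* By (1), there are disjoint $d$-sets $B_1,\dots,B_k\subseteq[\ell]$. Let $z$ be the concatenation of the $k$ strings $\bigoplus_{i\in B_j}u_i$.

Fix an $r$-set $R$. Since $kd>r$, there are $j$ and $i\in B_j\setminus R$. The set $S=(R\cup B_j)\setminus\{i\}$ contains $R$ and has fewer than $t$ elements. We can recover $u_i$ from $z$ and the strings $u_{i'}$ with $i'\in B_j\setminus\{i\}$. By (6),
$$b-\beta\le K(u_i\mid x_S)\le K(z\mid x_R)+O(\gamma+\log n).$$

*The string $z'$.* We use the standard construction of resilient functions from linear codes [4]. We may assume $2^b\ge\ell$, since otherwise the claimed bound is trivial. A representation of $\mathrm{GF}(2^b)$ can be found in time polynomial in $b$ [11]. Fix distinct field elements $a_1,\dots,a_\ell$ in a canonical way. Let $z'$ be the concatenation of the sums
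$$\sum_{i=1}^\ell a_i^{\,j}u_i,\qquad j=0,\dots,\ell-r-1,$$
where $0^0=1$.

Fix an $r$-set $R$. Given $z'$ and the $u_i$ with $i\in R$, the remaining $u_i$ are the unique solution of a Vandermonde system. Choose distinct $i_1,\dots,i_d\notin R$. By the chain rule and (6),
$$
\begin{aligned}
K(z'\mid x_R)&\ge K(u_{i_1},\dots,u_{i_d}\mid x_R)-O(\gamma+\log n)\\
&\ge\sum_{j=1}^dK\big(u_{i_j}\mid x_{R\cup\{i_1,\dots,i_{j-1}\}}\big)-O(\gamma+\log n)\\
&\ge d(b-\beta)-O(\gamma+\log n).
\end{aligned}
$$
Substituting the values of $\beta$ and $\gamma$ proves both parts. ∎

NOTE: For $r=t-1$, Theorems 2(b) and 3(a) also match in their dependence on $\alpha$. Let $q=\min\{t,\ \ell-t+1\}$ and $m=qb$, with $c_0\le\alpha\le b\le n$. On $t$-wise $\alpha$-random inputs, the largest complexity that a computable $m$-bit output can be guaranteed to have, given any $t-1$ of the inputs, is $m/q-\alpha\pm O(\log n)$.
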